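\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\bi}{\bar\imath}
\newcommand{\bj}{\bar\jmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Linear regression of overlapping order statistics]{Linear regression of order statistics from overlapping samples: the classification of continuous parent distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two finite overlapping samples of iid observations and one order statistic from each. Assuming that the first statistic is integrable, we classify the continuous parent distributions for which its regression on the second is linear. The sample sizes, the overlap, the ranks, the slope and the intercept are arbitrary. When the conditioning statistic is not a sample extreme and the other one can fall on either side of it, there is a critical slope. Below it there is no solution, and at it there is exactly one up to location and scale. Above it the quantile densities of the solutions form a cone of dimension $0$, $1$ or $2$, and the dimension is given by inequalities between the ranks and the sample sizes.

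For a sample and its extension this settles the case left open by Do\l egowski and Weso\l owski. It contains the characterization of L\'opez-Bl\'azquez, Su and Weso\l owski, which concerns two additional observations and the identity regression function. We also show that, among continuous laws, linear regression of consecutive moving medians characterizes the uniform one, and that for some ranks the regression function does not determine the parent distribution even up to location and scale.

\bigskip
\noindent MSC 2020 \textit{Subject Classifications}: Primary: 62E10; secondary: 62G30, 60J50
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Characterizations by linearity of regression of order statistics (os's) go back to Ferguson (1967). For two os's from a single sample the problem was solved by Dembi\'nska and Weso\l owski (1998): only the exponential, Pareto and power distributions and their reflections occur. In that setting one of the two statistics always exceeds the other. Os's from overlapping samples need not be ordered in this way, and for them only special cases have been solved.

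Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) with a continuous cumulative distribution function (cdf) $F$. For a finite set $A$ of indices, $X_{i:A}$ is the $i$th os of $\{X_\ell,\,\ell\in A\}$, and $X_{i:m}=X_{i:\{1,\ldots,m\}}$. We fix two such sets $A,B$ and put
$$
m=|A|,\quad n=|B|,\quad r=|A\setminus B|,\quad s=|A\cap B|\ge1,\quad t=|B\setminus A|.
$$
These numbers and two ranks $1\le i\le m$, $1\le j\le n$ form a \emph{configuration}. The trivial configuration $A=B$, $i=j$ is excluded throughout. We look for all continuous $F$ such that
\begin{equation}\label{R}
\E|X_{i:A}|<\infty\qquad\mbox{and}\qquad \E(X_{i:A}|X_{j:B})=aX_{j:B}+b\quad\mbox{a.s.}
\end{equation}
A change of location and scale affects only $b$. A \emph{type} is a class of distributions which differ only by location and scale.

Most earlier work concerns $r=0$, that is, the regression $\E(X_{i:m}|X_{j:n})$ with $m\le n$. Do\l egowski and Weso\l owski (2015) (DW below) solved \eqref{R} for $j\le i$ and for $j\ge n-m+i$, and left open the range
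\begin{equation}\label{range}
i<j<n-m+i.
\end{equation}
In this range the case $m=1$ was studied by Weso\l owski and Gupta (2001) (WG below) and by Balakrishnan and Akhundov (2003). For $m>1$ the strongest result we know of is Th. 3.4 of L\'opez-Bl\'azquez, Su and Weso\l owski (2019) (LSW below), which builds on Nevzorov (2002) and on Akhundov, Balakrishnan and Nevzorov (2004). It assumes a density which is positive on an interval, and identifies the parent distribution when
$$
m=n-2,\qquad i=j-1,\qquad a=1,\qquad b=0.
$$
Other values of $a$ and $b$ remained open even for $\E(X_{1:2}|X_{2:4})$, a case singled out in DW. For $r>0$, LSW obtained uniqueness results in several special configurations and asked to what extent the regression determines $F$ in general.

We classify the solutions of \eqref{R} in every configuration. Call a configuration \emph{central} if
\begin{equation}\label{central}
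1<j<n\qquad\mbox{and}\qquad -r<j-i<t.
\end{equation}
For $r=0$ this is \eqref{range}. Our main result, Th. \ref{main} in Subsection \ref{sub:central}, attaches a critical slope $a_*\in(0,1)$ to each central configuration. There is no solution for $a<a_*$, and there is exactly one type for $a=a_*$. For $a>a_*$ there is no solution, one type, or a one-parameter family of types, according as none, one or both of the conditions
\begin{equation}\label{active}
\mathrm{(A_0)}\quad i<j\ \mbox{ and }\ i\le s,\qquad\qquad \mathrm{(A_1)}\quad j-i<n-m\ \mbox{ and }\ i>r
\end{equation}
hold. The non-central configurations are treated in Subsection \ref{sub:rest}. In Subsection \ref{sub:nested} we compute $a_*$ in the range \eqref{range}, and in the configuration of LSW we write all solutions in terms of hypergeometric functions. Subsection \ref{sub:cons} deals with the case $a=1$, $b=0$, with moving os's and with identifiability.

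The tools are prepared in Section \ref{sec:eq}, and two of the proofs are deferred to the Appendix. As in WG and LSW, we work with quantile functions. Condition \eqref{R} then says that the quantile density is a positive eigenfunction of a positive operator which does not depend on $F$. (Linear operators were used in a different way, for weak records, by L\'opez-Bl\'azquez (2004) and by Karczewski and Weso\l owski (2015).) To count the eigenfunctions we use two standard devices of Martin boundary theory, the $h$-transform and limits of normalized potentials; see Doob (1959). The three regimes for $a$ parallel the criticality theory of one-dimensional diffusions; see Pinsky (1995). We prove everything that we need from these theories.

\section{An equation for the quantile density}\label{sec:eq}

Put $\bi=m+1-i$, $\bj=n+1-j$ and $\omega(v)=v^i(1-v)^{\bi}$. Replacing the observations by their negatives changes $(i,j)$ into $(\bi,\bj)$, and a quantile level $u$ into $1-u$. We call this \emph{reflection}, and a bar marks an object computed for the ranks $(\bi,\bj)$. Reflection preserves \eqref{central} and interchanges $\mathrm{(A_0)}$ and $\mathrm{(A_1)}$. The letters $c$ and $C$ denote positive constants which may change from line to line. Binomial variables $\Bin(\cdot,\cdot)$ in one formula are independent.

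\subsection{The conditional distribution and its kernel}

Let $U_1,U_2,\ldots$ be iid uniform on $(0,1)$. The set $B$ splits into the $j-1$ indices of observations below $U_{j:B}$, the index of $U_{j:B}$, and the remaining $n-j$ indices. This partition is uniformly distributed and independent of $U_{j:B}$. Given the partition and $U_{j:B}=u$, the other observations are independent. They are uniform on $(0,u)$ in the first group, on $(u,1)$ in the last group, and on $(0,1)$ in $A\setminus B$; see David and Nagaraja (2003), Ch. 2.

Let $H$ be the number of elements of $A$ in the first group. Let $\pi_h$ be the probability that $H=h$ and the index of $U_{j:B}$ belongs to $A$. Then
$$
\P(H=h)=\frac{\binom{j-1}{h}\binom{n-j+1}{s-h}}{\binom ns},\qquad
\pi_h=\frac{\binom{j-1}{h}\binom{n-j}{s-1-h}}{\binom ns}.
$$
Define the polynomials
$$
\Phi(x,v)=\P\big(\Bin(H,x)+\Bin(r,v)\ge i\big),\qquad p(u)=\sum_h\pi_h\,\P\big(\Bin(r,u)=i-1-h\big).
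$$
If $Y_u$ has the conditional distribution of $U_{i:A}$ given $U_{j:B}=u$, then $\P(Y_u=u)=p(u)$ and
\begin{equation}\label{cond}
\P(Y_u\le v)=\Phi\left(\tfrac vu,v\right),\quad v<u,\qquad\quad
\P(Y_u>v)=\bar\Phi\left(\tfrac{1-v}{1-u},1-v\right),\quad v\ge u.
\end{equation}
For $u\ne v$ let $k(u,v)=\frac{\partial}{\partial u}\P(Y_u>v)$, and introduce the operators
$$
K^-f(u)=\int_0^uk(u,v)f(v)\,dv,\qquad K^+f(u)=\int_u^1k(u,v)f(v)\,dv,
$$
$$
K=K^-+K^+,\qquad Lf=pf+Kf.
$$
For a measure $\mu$ we write $K\mu(u)=\int k(u,v)\,\mu(dv)$, with $k(u,u)=0$.

\begin{lemma}\label{kernel}
\begin{enumerate}
\item[(i)] $K^-\ne0$ if and only if $j>1$ and $j-i>-r$. In this case
\begin{equation}\label{G}
k(u,v)=u^{\kappa-i-1}\,v^i\,G(u,v/u),\qquad v<u,
\end{equation}
where $\kappa=\max\{0,\,i-s,\,i-j+1\}<i$ and $G$ is a polynomial which is positive on $[0,1]\times[0,1)$.
\item[(ii)] $p(0)>0$ if and only if $i\le s$ and $0\le j-i\le t$. If this holds and $K^-\neq0$, then $\kappa\le1$ and $G(u,x)\ge c(1-ux)^r$ on $[0,1]^2$.
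\end{enumerate}
\end{lemma}

\begin{proof}
For $v=ux<u$ we have $k(u,v)=vu^{-2}\Phi_x(x,v)$, where the partial derivative is
\begin{equation}\label{Phix}
\Phi_x(x,v)=\sum_{h\ge1}h\,\P(H=h)\,\P\big(\Bin(h-1,x)+\Bin(r,v)=i-1\big).
\end{equation}
Hence
$$
k(u,v)=\frac{v^i}{u^{i+1}}\sum_{h\ge1}\sum_{\ell}h\,\P(H=h)\binom{h-1}{i-1-\ell}\binom r\ell u^\ell(1-x)^{h-i+\ell}(1-ux)^{r-\ell},
$$
where $\max\{0,i-h\}\le\ell\le\min\{r,i-1\}$. The largest value of $H$ is $h^*=\min\{s,j-1\}$. So the sum has a non-zero term exactly when $h^*\ge1$ and $i-h^*\le r$. Since $i\le r+s$, this is the condition in (i). The least $\ell$ which occurs is $\kappa$, and the term with $h=h^*$, $\ell=\kappa$ gives the positivity of $G$.

The first claim of (ii) follows from $p(0)=\pi_{i-1}$. Under its conditions $\kappa=0$ if $i<j$, and $\kappa=1$ if $i=j$. In both cases $\P(H=i-\kappa)>0$, and the term with $h=i-\kappa$, $\ell=\kappa$ gives the lower bound.
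\end{proof}

By reflection, $K^+\ne0$ if and only if $j<n$ and $j-i<t$. Thus a configuration is central exactly when both $K^-$ and $K^+$ are non-zero, and then $k(u,v)>0$ for all $u\ne v$. Formula \eqref{G} and its reflection give
\begin{align}
k(u,v)&\le C\omega(v)&&\mbox{for $u$ in a compact subset of }(0,1),\label{k1}\\
k(u,v)&\le C(1-v)^{\bi}&&\mbox{for } u\le\tfrac12,\ v>u,\label{k2}\\
k(u,v)&\ge cv^i&&\mbox{for } v\le \tfrac u2,\mbox{ if }K^-\ne0.\label{k3}
\end{align}
By \eqref{k1}, $Kf$ is continuous on $(0,1)$ whenever $\int\omega|f|<\infty$. By \eqref{k3} and its reflection, in a central configuration
\begin{equation}\label{k4}
f>0\mbox{ on }(0,1)\quad\Longrightarrow\quad \inf_{(0,1/2]}K^+f>0\quad\mbox{and}\quad\inf_{[1/2,1)}K^-f>0.
\end{equation}

\begin{lemma}\label{regular}
Let $K\ne0$, $a\in\R$ and $\varepsilon\ge0$. Let $\mu$ be a measure on $(0,1)$ which charges every open subinterval and satisfies $\int\omega\,d\mu<\infty$ and
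$$
(a-p(u))\,\mu(du)=(K\mu(u)+\varepsilon)\,du.
$$
Then $a>p$ on $(0,1)$, and $\mu$ has a positive continuous density.
\end{lemma}

\begin{proof}
The right-hand side is a non-negative measure, so $a\ge p$. By \eqref{k3} or its reflection, $K\mu$ is locally bounded away from zero. If $a=p(u_0)$ with $0<u_0<1$, then $|u-u_0|\,\mu(du)\ge c\,du$ near $u_0$, which contradicts the local finiteness of $\mu$. So $a>p$, and $\mu$ has the positive density $(K\mu+\varepsilon)/(a-p)$. Since $\mu$ has a density, $K\mu$ is continuous.
\end{proof}

By an \emph{$a$-solution} we mean a positive continuous function $q$ on $(0,1)$ such that
$$
\int_0^1\omega(v)q(v)\,dv<\infty\qquad\mbox{and}\qquad Lq=aq.
$$
If $K\neq0$ and an $a$-solution exists, then $a>p$ on $(0,1)$.

\begin{proposition}\label{reduce}
If $K\ne0$, a continuous cdf $F$ satisfies \eqref{R} for some $b$ if and only if its quantile function is differentiable and the derivative is an $a$-solution. If $K=0$, no continuous $F$ satisfies \eqref{R}.
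\end{proposition}

\begin{proof}
The left-continuous quantile function $Q$ is strictly increasing, so the measure $\mu=dQ$ charges every open subinterval of $(0,1)$. Take $X_\ell=Q(U_\ell)$. Since $F(Q(u))=u$, conditioning on $X_{j:B}$ is the same as conditioning on $U_{j:B}$. The probabilities $\P(U_{i:A}\le v)$ near $0$ and $\P(U_{i:A}>v)$ near $1$ are of exact order $\omega(v)$. Hence $\E|X_{i:A}|<\infty$ if and only if $\int\omega\,d\mu<\infty$. Assume this. By \eqref{cond}, $T(u)=\E\, Q(Y_u)$ is then finite for every $u$.

For fixed $v$, the function $u\mapsto\P(Y_u>v)$ is left-continuous, has derivative $k(u,v)$ for $u\ne v$, and has a jump of size $p(v)$ at $u=v$. By Fubini's theorem, for $u_1<u_2$,
\begin{align*}
T(u_2)-T(u_1)&=\int\big[\P(Y_{u_2}>v)-\P(Y_{u_1}>v)\big]\,\mu(dv)\\
&=\int_{[u_1,u_2)}p\,d\mu+\int_{u_1}^{u_2}K\mu(u)\,du.
\end{align*}
In particular $T$ is left-continuous, so $T=aQ+b$ holds almost everywhere only if it holds everywhere. Therefore \eqref{R} holds for some $b$ if and only if $(a-p)\,d\mu=K\mu\,du$. For $K\ne0$ it remains to apply Lem. \ref{regular}.

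By Lem. \ref{kernel}(i) and its reflection, a non-trivial configuration with $K=0$ has $t=0$, $r\ge1$ and $0\le i-j\le r$. Then $p(u)=\P(\Bin(r,u)=i-j)$ is not constant, so $(a-p)\,d\mu=0$ is impossible.
\end{proof}

\begin{remark}\label{intercept}
Shifting the observations by $x_0$ adds $(1-a)x_0$ to $b$. So for $a\ne1$ each $a$-solution and each $b\in\R$ correspond to exactly one $F$. For $a=1$ the solution determines $b$, and the location is free. Two distributions have the same type exactly when their quantile densities are proportional.
\end{remark}

\subsection{Positive solutions}

By \eqref{G} and its reflection, $L$ is a bounded positive operator on the bounded Borel functions on $(0,1)$. Its spectral radius is
\begin{equation}\label{astar}
a_*=\lim_{N\to\infty}\Big(\sup_{0<u<1}L^N1(u)\Big)^{1/N}.
\end{equation}
Since $L^N1\ge p^N$, we have $a_*\ge p$ on $[0,1]$. If $w$ lies between two positive constants, then iteration gives the Collatz--Wielandt bounds
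\begin{equation}\label{CW}
Lw\le\rho w\ \Longrightarrow\ a_*\le\rho,\qquad\qquad Lw\ge\rho w\ \Longrightarrow\ a_*\ge\rho.
\end{equation}

We call the end $0$ of the unit interval \emph{active} if $\mathrm{(A_0)}$ holds, that is, if $K^-\ne0$ and $\kappa=0$. Now let $K^-\ne0$, $a>0$ and $a\ge p$. We call the end $0$ \emph{closed} (for $a$) if it is inactive and $a>p(0)$, and \emph{open} otherwise. An open end is either active or has $a=p(0)>0$. So, by Lem. \ref{kernel}(ii),
\begin{equation}\label{open}
0\mbox{ is open}\quad\Longrightarrow\quad i\le\min\{j,s\}\quad\mbox{and}\quad a-p(u)\le Cu^\kappa.
\end{equation}
The same terms are applied to the end $1$ by reflection.

\begin{lemma}\label{closed}
Let $K^-\neq 0$ and let the end $0$ be closed for $a$. If $K^+=0$, there is no $a$-solution. If $K^+\ne0$, every $a$-solution is bounded near $0$.
\end{lemma}

\begin{proof}
Let $q$ be an $a$-solution and put $I(u)=\int_0^uv^iq(v)\,dv$. We have $\kappa\ge1$, and $a-p\ge c$ near $0$. So \eqref{G} and \eqref{k2} give, for small $u$,
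\begin{equation}\label{boot}
q(u)\le Cu^{-i}I(u)+C\int_u^1(1-v)^{\bi}q(v)\,dv\le Cu^{-i}\int_0^1\omega q.
\end{equation}
If $K^+=0$, the integral over $(u,1)$ is absent and $I'\le CI$. As $I(0+)=0$, this forces $I=0$ near $0$, which is impossible.

In general \eqref{boot} gives $q=O(u^{-i-1/2})$ as $u\to0$. For $\gamma=i+\frac12,\ldots,\frac32$, the first inequality in \eqref{boot} improves $q=O(u^{-\gamma})$ to $q=O(u^{1-\gamma})$. Finally, it improves $q=O(u^{-1/2})$ to $q=O(1)$.
\end{proof}

The next two lemmas, on the number and on the existence of solutions, are proved in the Appendix.

\begin{lemma}\label{count}
\begin{enumerate}
\item[(i)] Let $K^-\ne0$. If $K^+=0$, or if all $a$-solutions are bounded near $1$, then any two $a$-solutions are proportional.
\item[(ii)] In a central configuration any three $a$-solutions are linearly dependent.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{exist}
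\begin{enumerate}
\item[(i)] Assume that the configuration is central and $a\ge a_*$, or that $K^+=0\ne K^-$ and $a>p$ on $(0,1]$. If the end $0$ is open for $a$, then an $a$-solution exists.
\item[(ii)] In a central configuration there are $\varepsilon\ge0$ and a positive continuous $q$ such that $\int\omega q<\infty$ and $a_*q=Lq+\varepsilon$.
\end{enumerate}
\end{lemma}

\section{Linearity of regression}\label{sec:lin}

Suppose that the end $0$ is active. For $\gamma<i+1$ put
\begin{equation}\label{Lambda}
\Lambda(\gamma)=p(0)+\int_0^1x^{i-\gamma}G(0,x)\,dx=\sum_{\ell=i}^jw_\ell\prod_{h=\ell}^{j-1}\frac{h}{h+1-\gamma},
\end{equation}
where
$$
w_\ell=\frac{\binom{\ell-1}{i-1}\binom{n-\ell}{s-i}}{\binom ns}=\P(X_{i:A\cap B}=X_{\ell:B})
$$
are the probabilities found in DW. To see the second equality in \eqref{Lambda}, note that $p(0)=w_j$ and $x^{i-1}G(0,x)=\Phi_x(x,0)$. For $x<1$ we have $\Phi(x,0)=\sum_{\ell<j}w_\ell\,\P(U_{\ell:B}/U_{j:B}\le x)$, and the ratio has the beta distribution with parameters $\ell$ and $j-\ell$.

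The function $\Lambda$ increases continuously and strictly from $p(0)$ to $\infty$. If the end $1$ is active, $\bar\Lambda$ is given by the same formula with $(\bi,\bj)$ in place of $(i,j)$.

\subsection{Central configurations}\label{sub:central}

Let $\lambda=\lim_{u\to0}(p+K^-1)(u)$. Thus $\lambda=\Lambda(0)$ if the end $0$ is active, and $\lambda=p(0)$ if it is not. Let $\bar\lambda$ be the corresponding number at the end $1$. We first show that the slope cannot be smaller than $a_*$, even for unbounded solutions.

\begin{lemma}\label{lower}
Let the configuration be central. Let $q$ be positive and continuous, with $\int\omega q<\infty$ and $aq=Lq+\varepsilon$ for some $\varepsilon\ge0$. Then:
\begin{enumerate}
\item[(i)] $a\ge\lambda$ and $a\ge\bar\lambda$, and the inequality is strict at each active end;
\item[(ii)] $a\ge a_*$;
\item[(iii)] if $a=a_*>\max\{\lambda,\bar\lambda\}$, then $\varepsilon=0$ and $q$ is bounded.
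\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $a\ge p$, which settles inactive ends. Suppose that the end $0$ is active and $a\le\lambda$. The polynomial $d(u)=K^-1(u)=\int_0^1x^iG(u,x)\,dx$ is positive on $[0,1]$, and $a-p(u)\le(1+Cu)d(u)$. The ratio $K^-q(u)/d(u)$ is an average of $q(ux)$ over $x\in(0,1)$, in which $\{x\le\frac12\}$ has weight at least some $\theta\in(0,1)$ independent of $u$. The function $g(u)=\inf_{(0,u]}q$ is non-increasing. Using \eqref{k4} to bound $K^+q$ from below, we get
$$
(1+Cu)\,q(v)\ge(1-\theta)g(u)+\theta g(u/2)+c,\qquad 0<v\le u\le\tfrac12.
$$
Taking the infimum over $v$ gives
$$
0\le\theta\big(g(u/2)-g(u)\big)\le Cu\,g(u)-c.
$$
Since $\prod_N(1+C2^{-N}/\theta)<\infty$, the sequence $g(2^{-N})$ is bounded. But then the right-hand side is negative at $u=2^{-N}$ for large $N$, a contradiction.

(ii) By \eqref{k4}, $\inf q>0$. So $w=\min\{q,M\}$ lies between two positive constants for every $M>0$. On $\{q\le M\}$ we have $Lw\le Lq=aw-\varepsilon$. If $q(u)>M$ and $u\le\frac12$, then \eqref{k2} gives
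$$
\frac{Lw(u)}{w(u)}\le p(u)+K^-1(u)+C\int_0^1\min\{q(v)/M,1\}\,dv.
$$
As $M\to\infty$ the integral tends to zero, and the set $\{q>M\}$ leaves every compact subset of $(0,1)$. Together with the reflected estimate, this shows that
\begin{equation}\label{trunc}
Lw\le\big(\max\{\lambda,\bar\lambda\}+o(1)\big)w\qquad\mbox{uniformly on }\{q>M\}.
\end{equation}
By (i) and \eqref{CW}, $a_*\le a+o(1)$.

(iii) Suppose that $\varepsilon>0$ or that $q$ is unbounded. By \eqref{trunc}, for large $M$ the continuous function $f=aw-Lw$ is non-negative and not identically zero. Then $Kf>0$ everywhere, and $L^2f\ge c$ by \eqref{k4}. The function $W=L^2w$ lies between two positive constants and satisfies $LW\le aW-c$. Now \eqref{CW} gives $a_*<a$, a contradiction.
\end{proof}

We can now state the main result. Write $e_\gamma(u)=u^{-\gamma}$.

\begin{theorem}\label{main}
Let $1<j<n$ and $-r<j-i<t$, and let $a_*$ be given by \eqref{astar}. Then $0<a_*<1$. Let $\mathcal F_a$ be the set of continuous cdf's which satisfy \eqref{R} with slope $a$ and some $b$.
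\begin{enumerate}
\item[(i)] If $a<a_*$, then $\mathcal F_a$ is empty.
\item[(ii)] If $a=a_*$, then $\mathcal F_a$ consists of exactly one type.
\item[(iii)] Let $a>a_*$. If $\mathrm{(A_0)}$ holds, then $\Lambda(\alpha)=a$ has a unique root $\alpha\in(0,i+1)$, the limit
\begin{equation}\label{q0}
q_0=\lim_{N\to\infty}a^{-N}L^Ne_\alpha
\end{equation}
exists, $q_0(u)\sim u^{-\alpha}$ as $u\to0$, and $q_0$ is bounded near $1$. If $\mathrm{(A_0)}$ fails, put $q_0=0$. Define $q_1$ in the same way from $\mathrm{(A_1)}$ and the function $(1-u)^{-\beta}$, where $\bar\Lambda(\beta)=a$. Then $\mathcal F_a$ consists of the distributions whose quantile density is a non-zero function of the form
$$
q=c_0q_0+c_1q_1,\qquad c_0,c_1\ge0.
$$
In particular, $\mathcal F_a$ is empty if both $\mathrm{(A_0)}$ and $\mathrm{(A_1)}$ fail.
\end{enumerate}
\end{theorem}

\begin{proof}
By Prop. \ref{reduce} we have to find the $a$-solutions. Part (i) is Lem. \ref{lower}(ii).

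\emph{Step 1: bounds on $a_*$.} By \eqref{k4} and \eqref{CW}, $a_*>0$. Since $\Phi$ is non-decreasing in both variables and $\Phi(0,0)=0$,
$$
K^-1(u)=\int_0^1x\,\Phi_x(x,ux)\,dx\le\Phi(1,u),\qquad 0\le u\le1,
$$
with strict inequality for $u>0$. Likewise $K^+1(u)\le\bar\Phi(1,1-u)$, strictly for $u<1$. By \eqref{cond}, $p(u)+\Phi(1,u)+\bar\Phi(1,1-u)=1$. So the polynomial $L1$ is less than $1$ on $[0,1]$, and $a_*<1$. Also $a_*\ge\max\{\lambda,\bar\lambda\}$, by Lem. \ref{exist}(ii) and Lem. \ref{lower}(i).

\emph{Step 2: existence for $a=a_*$.} If one of the ends is open, use Lem. \ref{exist}(i) or its reflection. If both are closed, then $a_*>\max\{p(0),p(1)\}=\max\{\lambda,\bar\lambda\}$. By Lem. \ref{lower}(iii), the function in Lem. \ref{exist}(ii) is then an $a_*$-solution.

\emph{Step 3: uniqueness for $a=a_*$.} If one of the ends is closed, all solutions are bounded near it, by Lem. \ref{closed}. If both ends are active, all solutions are bounded, by Lem. \ref{lower}(i) and (iii). In these cases Lem. \ref{count}(i) or its reflection gives uniqueness.

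Up to reflection, the remaining case is that both ends are open and the end $0$ is inactive. We show that it cannot occur. Here $a=p(0)$, and \eqref{open} and its reflection give $i=j\le s$ and $\bi\le\bj$. Hence $1\le r\le t$. Both $\pi_{j-1}$ and $\pi_{j-2}$ are positive, and
$$
a-p(u)=r(\pi_{j-1}-\pi_{j-2})u+O(u^2).
$$
So $a-p(u)\le\rho u$ near $0$ for some $\rho\in(0,r\pi_{j-1})$. On the other hand, by the reflection of \eqref{Phix}, as $u,v\to0$ with $u<v$,
$$
k(u,v)\to\bar\Phi_x(1,1)=(s+1-j)\,\frac{\binom{n-j}{s+1-j}\binom{j}{j-1}}{\binom ns}=jt\pi_{j-1}>j\rho.
$$
Let $q$ be the solution from Step 2. For a small $\delta$ put $J(u)=\int_u^\delta q$. The inequality $(a-p)q\ge K^+q$ gives $uq(u)\ge jJ(u)$ on $(0,\delta)$. Thus $u^jJ(u)$ is non-increasing, and so $q(u)\ge cu^{-j-1}$ near $0$. As $i=j$, this contradicts $\int\omega q<\infty$.

\emph{Step 4: construction of $q_0$.} Let $a>a_*$ and let the end $0$ be active. Since $\Lambda(0)=\lambda<a$, the root $\alpha\in(0,i+1)$ exists and is unique. For $0<\gamma<i+1$, \eqref{G} gives $pe_\gamma+K^-e_\gamma=(\Lambda(\gamma)+O(u))e_\gamma$, and \eqref{k2} gives $K^+e_\gamma(u)\le C+C\int_u^1v^{-\gamma}dv$. Therefore, on all of $(0,1)$,
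\begin{equation}\label{power}
Le_\gamma=\Lambda(\gamma)e_\gamma+O(e_{\gamma'})\qquad\mbox{for every }\gamma'>\max\{0,\gamma-1\}.
\end{equation}
Fix $\gamma$ and $a_1$ with $\max\{0,\alpha-1\}<\gamma<\alpha$ and $\max\{a_*,\Lambda(\gamma)\}<a_1<a$. By \eqref{power}, $Le_\gamma\le a_1e_\gamma+C_1$ for some $C_1>0$. The function $w=\sum_{N\ge0}a_1^{-N-1}L^N1$ is bounded, and $Lw=a_1w-1$. So $W=e_\gamma+C_1w$ satisfies $LW\le a_1W$.

By \eqref{power} again, $R=Le_\alpha-ae_\alpha$ satisfies $|R|\le CW$, and hence $|L^\ell R|\le Ca_1^\ell W$. Consequently
$$
a^{-N}L^Ne_\alpha=e_\alpha+\sum_{\ell=0}^{N-1}a^{-\ell-1}L^\ell R
$$
converges locally uniformly, at a geometric rate, to a continuous function $q_0=e_\alpha+O(e_\gamma)$. This function is non-negative, and $\int\omega q_0<\infty$ because $\alpha<i+1$. Dominated convergence gives $Lq_0=aq_0$. Finally $aq_0\ge Kq_0>0$, so $q_0$ is an $a$-solution. The function $q_1$ is obtained by reflection.

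\emph{Step 5: there are no other solutions for $a>a_*$.} Now $a>p$ on $[0,1]$, so every inactive end is closed, and all solutions are bounded near it. If both ends are inactive, a solution would lie between two positive constants, by \eqref{k4}, and \eqref{CW} would give $a=a_*$. If exactly one end is active, Lem. \ref{count}(i) or its reflection applies. If both are active, then $q_0$ and $q_1$ are linearly independent. By Lem. \ref{count}(ii), every solution is then of the form $q=c_0q_0+c_1q_1$, where $c_0=\lim_{u\to0}u^\alpha q(u)\ge0$ and $c_1=\lim_{u\to1}(1-u)^\beta q(u)\ge0$.
\end{proof}

\subsection{The remaining configurations}\label{sub:rest}

If $j-i\ge t$, then at least $i$ of the $j$ smallest observations in $B$ belong to $A$, and so $X_{i:A}\le X_{j:B}$. Up to reflection, these are the only non-central configurations in which \eqref{R} can hold.

\begin{theorem}\label{rest}
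Consider continuous cdf's $F$ in a non-central configuration.
\begin{enumerate}
\item[(i)] Let $j-i\ge t$ and $i<j$. Put $p_0=\binom{j-1}{i-1}/\binom ns$ if $j-i=t$, and $p_0=0$ otherwise. Then \eqref{R} holds for some $F$ and $b$ if and only if
$$
a>p_0,\qquad\mbox{or}\qquad a=p_0>0\ \mbox{ and }\ r\ge1.
$$
For each such $a$ the solutions form exactly one type.
\item[(ii)] Let $t=0$, $r\ge1$ and $i=j\ge2$. Then \eqref{R} holds if and only if $a=1$ and, for some $\sigma>0$ and $x_1\in\R$,
$$
F(x)=\frac{\sigma}{\sigma+x_1-x},\quad x\le x_1,\qquad\quad b=-\frac{\sigma r}{j-1}.
$$
\item[(iii)] If neither $(i,j)$ nor $(\bi,\bj)$ is covered by {\rm(i)} or {\rm(ii)}, then \eqref{R} never holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By Prop. \ref{reduce} and reflection we may assume that $K^+=0\ne K^-$, as is the case in (i) and (ii). If an $a$-solution exists, then $a>p$ on $(0,1)$, and the end $0$ is open by Lem. \ref{closed}. By Lem. \ref{count}(i) the solution is unique up to a factor. By \eqref{open}, $i\le s$. The condition $K^+=0$ means that $j-i\ge t$ or $j=n$, and in the latter case again $j-i\ge n-s=t$. So the configuration is as in (i) or (ii), which proves (iii).

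For $j-i\ge t$ we have $\pi_h=0$ for $h<i-1$, and hence $p(u)=p(0)(1-u)^r$. In case (i), $p(0)=p_0$ and the end $0$ is active. The listed slopes are exactly those with $a>p$ on $(0,1)$. They also satisfy $a>p(1)$, so Lem. \ref{exist}(i) applies.

In case (ii) the end $0$ is inactive, so it is open only for $a=p(0)=1$. It remains to check the stated distribution. Given $U_{j:B}=u$, the number $D$ of observations from $A\setminus B$ below $u$ is $\Bin(r,u)$. If $D=0$, then $Y_u=u$. If $D\ge1$, then $Y_u/u$ is distributed as $U_{j:j-1+D}$. In both cases $\E(u/Y_u\,|\,D)=(j-1+D)/(j-1)$. Hence $\E(1/Y_u)=1/u+r/(j-1)$, which gives \eqref{R} for $Q(u)=x_1+\sigma-\sigma/u$.
\end{proof}

For $r=0$ the solution in (i) is $q=e_\alpha$ with $\Lambda(\alpha)=a$. This is the known result of Dembi\'nska and Weso\l owski (1998) and DW. The distribution in (ii) was obtained for $r=1$, $a=1$ in LSW, as an illustration of their Th. 3.9.

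For $r\ge1$ other laws appear in (i). For example, let $A=\{1,2\}$, $B=\{2,3\}$, $i=1$, $j=2$, and put $\rho=2a-1\ge0$. The equation $Lq=aq$ reads $(\rho+u)u^2q(u)=\int_0^uv(1-v)q(v)\,dv$. Its solutions are
$$
q(u)\propto u^{1/\rho-2}(\rho+u)^{-1/\rho-2}\quad\mbox{for }a>\tfrac12,\qquad\quad q(u)\propto u^{-4}e^{-1/u}\quad\mbox{for }a=\tfrac12.
$$

\subsection{Nested samples, $r=0$}\label{sub:nested}

We now specialize Th. \ref{main} to the problem of DW. Here $s=m$.

\begin{corollary}\label{nested}
Let $i<j<n-m+i$, let $F$ be continuous and let $\E|X_{i:m}|<\infty$. Then
\begin{equation}\label{a0}
a_*=\sum_{\ell=i}^{n-m+i}\frac{\binom{\ell-1}{i-1}\binom{n-\ell}{m-i}}{\binom nm}\,\min\left\{\frac\ell j,\,\frac{n+1-\ell}{n+1-j}\right\}.
\end{equation}
The relation $\E(X_{i:m}|X_{j:n})=aX_{j:n}+b$ holds for some $b$ if and only if either $a=a_*$ and $F$ is uniform, or $a>a_*$ and $F$ has quantile density $c_0q_0+c_1q_1$ with $c_0,c_1\ge0$, $c_0+c_1>0$. In the latter case $q_0$ and $q_1$ are both non-zero.
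\end{corollary}

\begin{proof}
Both conditions \eqref{active} hold. The function $\E\, Y_u=\sum_\ell w_\ell\,\E(U_{\ell:n}|U_{j:n}=u)$ is affine, and its slope is the sum in \eqref{a0}. So $q=1$ is a solution for this slope, which equals $a_*$ by \eqref{CW}.
\end{proof}

For $m=1$ and the sample median, the least slope and its connection with the uniform distribution were found in WG. In the configuration of LSW the solutions have a closed form for every slope.

\begin{corollary}\label{hyper}
Let $2\le j\le n-1$, let $F$ be continuous and let $\E|X_{j-1:n-2}|<\infty$. For the relation
\begin{equation}\label{lsw}
\E(X_{j-1:n-2}|X_{j:n})=aX_{j:n}+b
\end{equation}
the critical slope is $a_*=\frac{(j-1)(n-j)(n+1)^2}{n(n-1)\,j\,\bj}$. For $a>a_*$ put
$$
D=\frac{(j-1)(n-j)}{n(n-1)a-2(j-1)(n-j)},\qquad \alpha=j-\bj D,\qquad\beta=\bj-jD,
$$
and let $\sigma,\tau$ be the roots of $(z-\alpha)(z-\beta)=j\bj D^2$. Then \eqref{lsw} holds for some $b$ if and only if the quantile density of $F$ is a non-zero combination, with non-negative coefficients, of
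$$
\bj D\;{}_2F_1(\sigma,\tau;\alpha+1;u)+\alpha\;{}_2F_1(\sigma,\tau;\alpha;u)
$$
and
$$
jD\;{}_2F_1(\sigma,\tau;\beta+1;1-u)+\beta\;{}_2F_1(\sigma,\tau;\beta;1-u).
$$
\end{corollary}

\begin{proof}
The non-zero weights are $w_{j-1}=\frac{\bj(n-j)}{n(n-1)}$, $w_j=\frac{2(j-1)(n-j)}{n(n-1)}$ and $w_{j+1}=\frac{j(j-1)}{n(n-1)}$. Formula \eqref{a0} gives $a_*$. Further, $p=w_j$, $\Phi(x,v)=w_{j-1}x^{j-1}$ and $\bar\Phi(x,v)=w_{j+1}x^{n-j}$. So $\alpha$ and $\beta$ are the exponents of Th. \ref{main}, and $Lq=aq$ becomes $q=\xi+\zeta$, where
$$
\xi(u)=\frac{\bj D}{u^j}\int_0^uv^{j-1}q(v)\,dv,\qquad \zeta(u)=\frac{jD}{(1-u)^{\bj}}\int_u^1(1-v)^{\bj-1}q(v)\,dv.
$$
Differentiation gives $u\xi'=\bj D\zeta-\alpha\xi$ and $(1-u)\zeta'=\beta\zeta-jD\xi$. Eliminating $\zeta$, we obtain the hypergeometric equation
$$
u(1-u)\xi''+\big(\alpha+1-(\sigma+\tau+1)u\big)\xi'-\sigma\tau\xi=0,
$$
whose exponents at $0$ are $0$ and $-\alpha<0$. For $q=q_1$ the function $\xi$ is positive and bounded near $0$. It is therefore a positive multiple of ${}_2F_1(\sigma,\tau;\alpha+1;u)$. Now $\bj Dq_1=\bj D\xi+u\xi'+\alpha\xi$, and
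$$
\left(u\tfrac{d}{du}+\alpha\right){}_2F_1(\sigma,\tau;\alpha+1;u)=\alpha\;{}_2F_1(\sigma,\tau;\alpha;u).
$$
So $q_1$ is a positive multiple of the first function in the statement. By reflection, $q_0$ is a positive multiple of the second.
\end{proof}

For $\E(X_{1:2}|X_{2:4})=aX_{2:4}+b$ we get $a_*=\frac{25}{36}$, $\alpha=2-\frac3{6a-2}$ and $\beta=3-\frac1{3a-1}$. At $a=1$ the exponents are $\frac54$ and $\frac52$. They agree with the solution $q(u)\propto(1+u)u^{-5/4}(1-u)^{-5/2}$ found in LSW for $b=0$.

\subsection{Identity regression, moving os's and identifiability}\label{sub:cons}

The next result extends the uniqueness in Th. 3.4 of LSW to all configurations in which a solution exists.

\begin{corollary}\label{identity}
A continuous $F$ with $\E|X_{i:A}|<\infty$ and $\E(X_{i:A}|X_{j:B})=X_{j:B}$ exists if and only if
\begin{equation}\label{both}
r<i\le s\qquad\mbox{and}\qquad 0<j-i<n-m.
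\end{equation}
It is then unique up to location and scale.
\end{corollary}

\begin{proof}
In cases (i) and (ii) of Th. \ref{rest} we have $X_{i:A}\le X_{j:B}$, and the inequality is strict with positive probability. So the configuration has to be central, and then $a=1>a_*$.

For a $1$-solution $q$ with a primitive $Q$, the intercept $b(q)=\E\, Q(Y_u)-Q(u)$ is linear in $q$. If $q_0\ne0$, take $Q(u)=-\int_u^1q_0<0$. For $u>\frac12$, \eqref{cond} gives $\E\, Q(Y_u)\le Q(\frac12)\Phi(\frac12,\frac12)<0$. Since $Q(1-)=0$, it follows that $b(q_0)<0$. By reflection, $b(q_1)>0$ if $q_1\neq0$. Hence $b=0$ is attained exactly when both ends are active, and then for a single ratio $c_0/c_1$. Finally, \eqref{both} is the conjunction of $\mathrm{(A_0)}$ and $\mathrm{(A_1)}$, and it implies \eqref{central}.
\end{proof}

For moving os's, linearity alone determines the type, and the slope does not have to be specified.

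\begin{corollary}\label{moving}
Let $A=\{1,\ldots,n\}$ and $B=\{r+1,\ldots,r+n\}$ with $1\le r<n$, and let $i=j$. If $j\in\{1,n\}$, no continuous $F$ satisfies \eqref{R}. If $1<j<n$, the continuous $F$ which satisfy \eqref{R} for some $a$ and $b$ form exactly one type. For consecutive medians, that is, for $r=1$ and $n=2j-1$, this type is the uniform one, and $a=\frac{(j-1)(2j+1)}{(2j-1)(j+1)}$.
\end{corollary}

\begin{proof}
The first claim follows from Th. \ref{rest}(iii). For $1<j<n$ the configuration is central and both conditions \eqref{active} fail, so Th. \ref{main} gives the second claim. For consecutive medians $p=\frac{j-1}n$ and $\Phi(x,v)=\bar\Phi(x,v)=\frac jnx^{j-1}v$. Hence $K^-1(u)=K^+1(1-u)=\frac{j(j-1)}{n(j+1)}u$, and $L1$ equals the stated constant.
\end{proof}

In the opposite direction, the general identifiability question of LSW has a negative answer, even if the support is known and changes of location and scale are disregarded.

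\begin{corollary}\label{nonid}
Assume \eqref{both}, and let $a>1$ and $b\in\R$. There is a continuum of distributions of pairwise different types, each with a positive continuous density on $\R$, for which $\E(X_{i:A}|X_{j:B}=y)=ay+b$, $y\in\R$.
\end{corollary}

\begin{proof}
We have $\Lambda(1)=\sum_{\ell\le j}w_\ell\le1<a$, so $\alpha>1$. Likewise $\beta>1$. The solutions $q_0+cq_1$, $c>0$, are pairwise non-proportional and are not integrable at either end. It remains to choose the locations as in Rem. \ref{intercept}.
\end{proof}

\section{Conclusion}

Th. \ref{main} and Th. \ref{rest}, together with reflection and Rem. \ref{intercept}, classify the continuous parent distributions which satisfy \eqref{R}, for any two overlapping samples. The existence of a density and the absence of gaps in the support are consequences of \eqref{R} and did not have to be assumed.

The description is not always in closed form. In a general central configuration the solutions for $a>a_*$ are given by the geometrically convergent iteration \eqref{q0}. For $r>0$ the critical slope is given as a spectral radius, and we have computed it and the critical distribution only for consecutive medians. We have not considered parent distributions with atoms, or non-linear regression functions. For the latter, Cor. \ref{nonid} shows that a general uniqueness theorem has to exclude the configurations \eqref{both} or use further information on $F$.

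\section*{Appendix}

\begin{proof}[Proof of Lem. \ref{count}]
Let $K^-\ne0$, let $q$ be an $a$-solution, and put $I(u)=\int_0^uv^iq(v)\,dv$. Then
$$
P(u,dv)=\frac{k(u,v)\,q(v)}{(a-p(u))\,q(u)}\,dv
$$
is a Markov kernel on $(0,1)$. Let $(Z_\ell)_{\ell\ge0}$ be the corresponding chain, let $\P_u$ be its law when $Z_0=u$, and put $E_0=\{\inf_\ell Z_\ell=0\}$.

\emph{Step 1: entrance into $(0,\delta)$.} We claim that there are $\theta>0$, a sequence $\delta_N\downarrow0$ and probability measures $\nu_N$ on $(0,\delta_N)$ such that
\begin{equation}\label{minor}
P(u,S)\ge\theta\,P\big(u,(0,\delta_N)\big)\,\nu_N(S)\qquad\mbox{for }u\ge\delta_N\mbox{ and Borel }S\subset(0,\delta_N).
\end{equation}
For $u\ge\delta$, the density of $P(u,\cdot)$ on $(0,\delta)$ is proportional to $v^iq(v)G(u,v/u)$. If $p(0)>0$, then by Lem. \ref{kernel}(ii) the last factor lies between two positive constants for $v\le\frac12$. We can then take any sequence $\delta_N\downarrow 0$ with $\delta_N\le\frac12$, and $\nu_N(dv)\propto v^iq(v)\,dv$ on $(0,\delta_N)$.

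Let $p(0)=0$. The factor $G(u,v/u)$ is bounded, and it is at least $c$ for $v\le\delta/2$. So $\nu_N(dv)\propto v^iq(v)\,dv$ on $(0,\delta_N/2)$ will do, provided that $I(\delta_N/2)\ge cI(\delta_N)$. Such a sequence exists unless $I(\delta/2)/I(\delta)\to0$ as $\delta\to0$. We exclude this in two cases. If $K^+\ne0$, the reflection of \eqref{k3} gives $q\ge c$ near $0$. So $I(\delta)\ge c\delta^{i+1}$, and $I(2^{-N})$ cannot decay faster than geometrically. If $K^+=0$, then $a>0=p(0)$ and \eqref{G} give $uI'(u)\le CI(u)$ near $0$, so $I(\delta/2)\ge2^{-C}I(\delta)$. This proves \eqref{minor}.

\emph{Step 2: limits of harmonic functions.} Let $f$ be a bounded Borel function with $Pf=f$. The martingale $f(Z_\ell)$ converges a.s. to a limit $f_\infty$. We claim that there is a number $y_0(f)$ such that, for every $u$,
\begin{equation}\label{limit}
f_\infty=y_0(f)\qquad\P_u\mbox{-a.s. on }E_0.
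\end{equation}
Passing to a subsequence, we may assume that the laws of $f$ under $\nu_N$ converge weakly. Let $y_0$ be a point in the support of the limit, and fix $\epsilon>0$. There is $\theta'>0$ such that $\nu_N(|f-y_0|<\epsilon)\ge\theta'$ for all large $N$. Let $\tau_N$ be the first time at which the chain is in $(0,\delta_N)$. Decomposing according to the value of $\tau_N$ and using \eqref{minor}, we get, for each $u$ and all large $N$,
$$
\P_u\big(\tau_N<\infty,\ |f(Z_{\tau_N})-y_0|<\epsilon\big)\ge\theta\theta'\,\P_u(\tau_N<\infty).
$$
The events $\{\tau_N<\infty\}$ decrease to $E_0$, and $\tau_N\to\infty$. Hence the event $E=E_0\cap\{|f_\infty-y_0|\le\epsilon\}$ satisfies $\P_u(E)\ge\theta\theta'\,\P_u(E_0)$ for all $u$. Both $E$ and $E_0$ are shift invariant. Put $u=Z_\ell$ and let $\ell\to\infty$. The Markov property and L\'evy's zero-one law give $\mathbf 1_E\ge\theta\theta'\,\mathbf 1_{E_0}$ a.s. As $\epsilon$ is arbitrary, \eqref{limit} follows.

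\emph{Step 3: paths outside $E_0$.} By \eqref{k3},
$$
P\big(u,(0,\delta)\big)\ge\frac{c\,I(\delta/2)}{a\,q(u)},\qquad u\ge\delta.
$$
This is bounded away from zero on $[\delta,1-\delta]$. By the conditional Borel--Cantelli lemma, almost every path which visits $[\delta,1-\delta]$ infinitely often enters $(0,\delta)$. Using all small rational $\delta$, we see that $Z_\ell\to1$ a.s. outside $E_0$.

If $K^+=0$, the chain is decreasing, so $\P_u(E_0)=1$. If $q$ is bounded near $1$, the lower bound is uniform on $[\delta,1)$, and again $\P_u(E_0)=1$.

\emph{Step 4: conclusion.} Given two or three $a$-solutions, let $q$ be their sum. The ratio $f$ of any of them to $q$ is bounded and satisfies $Pf=f$, so $f(u)=\E_uf_\infty$. Under the assumptions of (i), $\P_u(E_0)=1$, and so $f=y_0(f)$ is constant. In a central configuration the reflection of Step 2 gives a number $y_1(f)$ such that $f_\infty=y_1(f)$ a.s. on $\{\sup_\ell Z_\ell=1\}$. By Step 3,
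$$
f(u)=y_0(f)\,\P_u(E_0)+y_1(f)\big(1-\P_u(E_0)\big).
$$
So the three ratios lie in a space of dimension at most two, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lem. \ref{exist}]
In (ii) put $a=a_*$. In all cases $a\ge p$ on $[0,1]$ and $a>0$ (in a central configuration $a_*>0$ by \eqref{k4} and \eqref{CW}). For $N\ge2$ let $f_N$ be the indicator of $[\frac1{2N},\frac1N)$ in (i), and let $f_N=1$ in (ii).

\emph{Step 1: approximate solutions.} We construct bounded non-zero functions $\varphi_N\ge0$ such that
\begin{equation}\label{approx}
(a_N-p)\varphi_N=K\varphi_N+\varepsilon_Nf_N,\qquad\int_0^1\omega\varphi_N=1,
\end{equation}
where $\varepsilon_N>0$, $a_N\ge a$ and $a_N\to a$. In a central configuration take $a_N=a+\frac1N$ and $\varphi_N=\varepsilon_N\sum_{\ell\ge0}a_N^{-\ell-1}L^\ell f_N$. If $K^+=0$, take $a_N=a$ and $\varphi_N=0$ on $(0,\frac1{2N})$. On $[\frac1{2N},1)$ the equation is then a Volterra equation with the bounded non-negative kernel $k(u,v)/(a-p(u))$, and it is solved by its Neumann series. In both cases $\varepsilon_N$ is fixed by the normalization.

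In (ii) we have $\varepsilon_N\le a_N\varphi_N$, so the $\varepsilon_N$ are bounded, and we may assume that $\varepsilon_N\to\varepsilon\ge0$. In (i) put $\varepsilon=0$. In both cases $\varepsilon_Nf_N\to\varepsilon$ uniformly on compact subsets of $(0,1)$.

\emph{Step 2: the limit equation.} Along a subsequence, the probability measures $\omega\varphi_N\,dv$ converge weakly to a probability measure $\eta$ on $[0,1]$. Let $\mu(dv)=\eta(dv)/\omega(v)$ on $(0,1)$. For fixed $u$, the function $\tilde k(u,v)=k(u,v)/\omega(v)$ extends continuously to $v\in[0,1]\setminus\{u\}$. By \eqref{k1} it is bounded, locally uniformly in $u$. So $K\varphi_N(u)\to\int\tilde k(u,v)\,\eta(dv)$ at every $u$ which is not an atom of $\eta$, and the convergence is locally bounded. Integrating \eqref{approx} against continuous functions with compact support in $(0,1)$, we obtain
\begin{equation}\label{limeq}
(a-p(u))\,\mu(du)=\Big(K\mu(u)+\eta\{0\}\,\tilde k(u,0)+\eta\{1\}\,\tilde k(u,1)+\varepsilon\Big)\,du.
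\end{equation}

\emph{Step 3: $\eta$ has no mass at the ends.} Let the end $0$ be open. We have $\tilde k(u,0)=u^{\kappa-i-1}G(u,0)$. So \eqref{open} and \eqref{limeq} give $u^i\mu(du)\ge c\,\eta\{0\}\,u^{-1}du$ near $0$. Since $\int\omega\,d\mu\le1$, we get $\eta\{0\}=0$. In a central configuration the same argument applies if the end $1$ is open.

Near a closed end of a central configuration the functions $\varepsilon_Nf_N$ are uniformly bounded, because in (i) only the end $1$ can be closed. The estimate \eqref{boot} or its reflection, applied to \eqref{approx}, then shows that the functions $\omega\varphi_N$ are uniformly bounded near that end. So $\eta$ has no atom there.

There remains the end $1$ when $K^+=0$. The function $I_N(u)=\int_0^uv^i\varphi_N(v)\,dv$ satisfies $I_N(\frac12)\le C$. On $[\frac12,1)$ we have $a-p\ge c$, and so $I_N'\le\varphi_N\le CI_N$ a.e. By Gronwall's inequality the $\varphi_N$ are uniformly bounded on $[\frac12,1)$, and $\eta\{1\}=0$.

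\emph{Step 4: positivity.} We now have $\int\omega\,d\mu=1$ and $(a-p)\,d\mu=(K\mu+\varepsilon)\,du$. In a central configuration $K\mu>0$ except at one point at most. If $K^+=0$, then $\mu$ has a density, because $a>p$. The function $I(u)=\int_0^uv^i\,\mu(dv)$ satisfies $I'\le C_\delta I$ a.e. on $[\delta,1)$ for each $\delta>0$. As $\mu\ne0$, this gives $I(\delta)>0$ for all $\delta$, and hence $K\mu>0$ everywhere. In both cases $\mu$ charges every open subinterval of $(0,1)$. By Lem. \ref{regular} it has a positive continuous density $q$, and $aq=Lq+\varepsilon$.
\end{proof}

\vspace*{0.6cm}
\noindent\textbf{References}

\begin{enumerate}
\item \textsc{Akhundov, I.S., Balakrishnan, N., Nevzorov, V.B.}, New characterizations by properties of midrange and related statistics. \emph{Comm. Statist. Theory Meth.} \textbf{33(12)} (2004), 3133--3143.

\item \textsc{Balakrishnan, N., Akhundov, I.S.}, A characterization by linearity of the regression function based on order statistics. \emph{Statist. Probab. Lett.} \textbf{63} (2003), 435--440.

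\item \textsc{David, H.A., Nagaraja, H.N.}, \emph{Order Statistics}, 3rd ed., Wiley, 2003.

\item \textsc{Dembi\'nska, A., Weso\l owski, J.}, Linearity of regression for non-adjacent order statistics. \emph{Metrika} \textbf{48} (1998), 215--222.

\item \textsc{Do\l egowski, A., Weso\l owski, J.}, Linearity of regression for overlapping order statistics. \emph{Metrika} \textbf{78} (2015), 205--218.

\item \textsc{Doob, J.L.}, Discrete potential theory and boundaries. \emph{J. Math. Mech.} \textbf{8} (1959), 433--458.

\item \textsc{Ferguson, T.S.}, On characterizing distributions by properties of order statistics. \emph{Sankhy\=a Ser. A} \textbf{29} (1967), 265--278.

\item \textsc{Karczewski, R., Weso\l owski, J.}, Linearity of regression for weak records, revisited. arXiv:1511.00224 (2015).

\item \textsc{L\'opez-Bl\'azquez, F.}, Linear prediction of weak records. The discrete case. \emph{Theory Probab. Appl.} \textbf{48(4)} (2004), 718--723.

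\item \textsc{L\'opez-Bl\'azquez, F., Su, N.-C., Weso\l owski, J.}, Order statistics from overlapping samples: bivariate densities and regression properties. arXiv:1903.08047 (2019).

\item \textsc{Nevzorov, V.B.}, On a property of Student's distribution with two degrees of freedom. \emph{Zap. Nauchn. Sem. POMI} \textbf{294} (2002), 148--157 (in Russian; English translation: \emph{J. Math. Sci.} \textbf{127(1)} (2005), 1757--1762).

\item \textsc{Pinsky, R.G.}, \emph{Positive Harmonic Functions and Diffusion}, Cambridge Univ. Press, 1995.

\item \textsc{Weso\l owski, J., Gupta, A.K.}, Linearity of convex mean residual life time. \emph{J. Statist. Plann. Infer.} \textbf{99} (2001), 183--191.
\end{enumerate}

\end{document}
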